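# Multi Tier-Based Local Testability Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraints stated on several tiers are a standard model of long-distance patterns in natural language. Conjunctions of such constraints give the *multi tier-based strictly local* (MTSL) languages, and Boolean combinations give the *multi tier-based locally testable* (MTLT) languages. I show that no algorithm can decide whether a regular language is MTLT, even over a fixed alphabet, whereas the same question for MTSL is decidable. Undecidability persists if each tier may also count factors up to a threshold or test their order. The main tool is that an MTSL-2 grammar, the kind learned by Swanson (2025), can enforce the run of a finite automaton while concealing that run from bounded windows on every tier. It follows that the operator $\mathbf M$ on pseudovarieties of semigroups does not preserve decidability, which settles a problem recorded by Almeida (2025).

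## 1 Introduction

A formal theory of linguistic patterns should let us determine which patterns it admits. Subregular linguistics has been successful on this count. A pattern is written down as a finite automaton, and an algorithm reports which language classes contain it. The answer tells the analyst what kind of grammar the pattern needs and which learners can acquire it.

The *tier-based strictly local* (TSL) languages of Heinz et al. (2011) are a central example. A TSL grammar erases the symbols outside a chosen tier and bans certain short substrings in what remains. For Finnish backness harmony, the tier is {a, o, u, ä, ö, y}, and adjacent vowels on it must agree. The word *pöytänä* ('as a table') projects to "öyää" and is accepted, while \**pöytäna* is rejected because its projection contains "äa".

A language may have constraints on many tiers, and there are two natural ways to combine them. Conjunction gives MTSL. Swanson (2025) defines a canonical grammar for its 2-local case and gives a learner which searches the lattice of all tiers, leaving the extension to longer factors as future work. Allowing all propositional connectives gives MTLT. Lambert (2026) argues that propositional logic over multiple tiers covers a wide range of attested stress, harmony and tone patterns.

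When the window width $k$ is given, membership in either class is easy to decide. A pattern does not come labeled with its width, however. An analyst who searches through wider and wider ⟨factor, tier⟩ pairs needs to know whether the search will ever succeed. For a single tier this can be determined (Lambert, 2023). This paper settles the question for multiple tiers over strings:

1. It is undecidable whether a regular language is MTLT. The same holds for every class between MTLT and the multi-tier version of dot-depth one (Theorem 1).
2. The pseudovariety generated by the locally testable semigroups with an identity adjoined has undecidable membership (Theorem 2). No set of $\omega$-identities, finite or infinite, defines it (Corollary 2).
3. It is decidable whether a regular language is MTSL, and the least width can be computed (Theorem 3).

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 shows how an MTSL-2 grammar can hide an automaton, and Section 5 illustrates the mechanism. Section 6 proves undecidability, Section 7 treats conjunctive grammars, and Section 8 concludes.

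## 2 Preliminaries

### 2.1 Tiers and Profiles

A *tier* is any subset $T$ of a finite alphabet $\Sigma$. The projection $\tau_T(w)$ is obtained from the string $w$ by erasing the symbols outside $T$. A *factor* is a contiguous substring, $\varepsilon$ is the empty string, and $\rtimes,\ltimes$ are edge markers outside the alphabet. Widths $k$ are always at least 2.

**Definition 2.1** (Profile). A *tier factor* of $w$ is a pair $\langle f,T\rangle$ such that $f$ is a factor of $\rtimes\tau_T(w)\ltimes$. It is *inner* if $f$ contains no edge marker. The *$k$-profile* $P_k(w)$ is the set of tier factors of $w$ with $|f|\le k$, and $I_k(w)$ is the set of inner ones among them. Write $u\equiv_k v$ if $P_k(u)=P_k(v)$.

The relation $\equiv_k$ has finitely many classes and becomes finer as $k$ grows. It is a congruence for concatenation: a factor of length at most $k$ that crosses the boundary in $uv$ takes at most $k-1$ symbols from each side, and $P_k(u)$ and $P_k(v)$ record those suffixes and prefixes. Also, if $U\equiv_k V$ over an alphabet containing $\Sigma$, then $\tau_\Sigma(U)\equiv_k\tau_\Sigma(V)$.

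### 2.2 Language Classes

**Definition 2.2** (MTSL). A language is *MTSL-$k$* if it equals $\{w: P_k(w)\cap G=\varnothing\}$ for some set $G$ of banned pairs. It is *MTSL* if it is MTSL-$k$ for some $k$.

**Definition 2.3** (MTLT). A language is *MTLT* if it is a finite Boolean combination of languages of the form $\{w:\langle f,T\rangle\text{ is a tier factor of }w\}$. Equivalently, it is a union of $\equiv_k$-classes for some $k$.

Thus MTLT is the Boolean closure of TSL.

**Definition 2.4** (MTD₁). A language is *MTD₁* if it is a finite Boolean combination of languages of the form

$$\{w:\ \rtimes\tau_T(w)\ltimes\text{ has non-overlapping occurrences of }f_1,\dots,f_r\text{ in that order}\},$$

where the $f_t$ are nonempty and the tier may vary from one language to another.

Using only the tier $\Sigma$ gives the languages of *dot-depth one*, which include the locally threshold testable languages (Thomas, 1982; Knast, 1983). We have MTSL ⊆ MTLT ⊆ MTD₁. On sufficiently repetitive strings, the last class sees no more than the second.

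**Definition 2.5** (Recurrence). A string $w$ is *$k$-recurrent* if $w=w_1\cdots w_k$ with $I_k(w_t)=I_k(w)$ for every $t$.

**Lemma 1.** *Let $L$ be MTD₁. For all large enough $k$, any two $k$-recurrent strings $U\equiv_k V$ are both in $L$ or both outside it.*

*Proof.* It suffices to treat one language of the form in Definition 2.4. Take $k$ at least $r$ and at least every $|f_t|$, and suppose $U$ is in the language. If $r=1$, so is $V$, because the profiles agree.

Suppose $r\ge2$. Only $f_1$ can contain $\rtimes$, and only $f_r$ can contain $\ltimes$. Let $V=V_1\cdots V_k$ witness recurrence. Each $f_t$, stripped of its marker, occurs in every $\tau_T(V_s)$. If $f_1=\rtimes f$, then $f$ is a prefix of $\tau_T(V)$ and is no longer than $\tau_T(V_1)$, so it is a prefix of $\tau_T(V_1)$. The same reasoning applies to $f_r$ and $V_k$. We can therefore place $f_1,\dots,f_{r-1}$ in $V_1,\dots,V_{r-1}$ and $f_r$ in $V_k$. □

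## 3 Existing Approaches

One approach to classification collects every constraint that a language obeys and checks whether these constraints define it. This is the idea behind the canonical grammar of Swanson (2025). It works for each fixed width, but it does not say when to stop increasing the width.

The other approach is algebraic and treats all widths at once. Local testability is decidable from the syntactic semigroup (Brzozowski and Simon, 1973; McNaughton, 1974), as is dot-depth one (Knast, 1983). Even separation by locally testable languages is decidable (Place et al., 2014). Lambert and Rogers (2020) decide TSL, and Lambert (2023) transfers algebraic tests to other single-tier classes. Lambert (2026) extends the algebraic method to propositional logic over multiple tiers. To my knowledge, the multi-tier classes decided in this way inspect only bounded prefixes and suffixes of each tier, and the problem for MTLT was open.

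Algebraically, passing to multiple tiers corresponds to the operator $\mathbf M$, which adjoins identity elements to semigroups (Almeida, 1995, Chapter 7). Joins and several other operators are known not to preserve decidability (Albert et al., 1992; Auinger and Steinberg, 2003). Those counterexamples use specially constructed pseudovarieties. Almeida (2025, Section 3) lists the case of $\mathbf M$ as apparently open. Here the counterexample is local testability itself.

The proof borrows from two sources. The sharing scheme of Section 4.1 comes from cryptography. It adapts the pairwise checking of private views in Ishai et al. (2007) and the three-party decomposition of Giacomelli et al. (2016). Section 6.1 forces a computation by matching successive configurations between two strings, in the tradition of undecidability proofs for context-free separation (Hunt, 1982). The new step is to make tier constraints check the private views without letting tier factors reveal the secret. This turns a separation problem into a membership problem.

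## 4 Hiding an Automaton in an MTSL-2 Language

Fix a regular language $R=aR'b$, where $a,b\in\Sigma$ and $R'\subseteq\Sigma^+$ is regular. Choose a nondeterministic automaton for $R$ without $\varepsilon$-moves, with state set $Q$, one initial state $x_{\rm in}$ and one final state $x_{\rm fin}$. We require that all accepting runs begin with the same transition and end with the same transition. To arrange this, take an automaton for $R'$ with one initial and one final state, and attach new states for reading $a$ and $b$.

### 4.1 Shared Runs

All vectors are over the two-element field $\mathbb F_2$. For $x\in Q$, let $e_x\in\mathbb F_2^Q$ be its unit vector. Put $Y=\mathbb F_2^Q\times\mathbb F_2^Q$. For each $a\in\Sigma$, let $\Phi_a:Y\to\mathbb F_2^d$ list the following polynomials in $y=(p,q)$, padded with zeros to a common length $d$:

- $1+\sum_xp_x$ and $1+\sum_xq_x$;
- $p_xp_{x'}$ and $q_xq_{x'}$ for all $x\ne x'$;
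- $p_xq_{x'}$ whenever $(x,a,x')$ is not a transition.

Then $\Phi_a(y)=0$ exactly when $y=(e_x,e_{x'})$ for some transition $(x,a,x')$. Define

$$\Psi_a(y,y')=\Phi_a(y+y')+\Phi_a(y)+\Phi_a(0).$$

Since the polynomials have degree at most two,

$$\Psi_a(y^0,y^1)+\Psi_a(y^1,y^2)+\Psi_a(y^2,y^0)=\Phi_a(y^0+y^1+y^2).\tag{1}$$

This is immediate for constant and linear terms. A product $\lambda\lambda'$ of linear forms contributes $\lambda(y)\lambda'(y')+\lambda(y')\lambda'(y)+\lambda(y')\lambda'(y')$ to $\Psi_a(y,y')$. Its contribution to the left side of (1) therefore contains each of the nine terms $\lambda(y^i)\lambda'(y^{i'})$ exactly once.

**Definition 4.1** (View). A *view* is a triple $z=(a,y,r)\in\Sigma\times Y\times\mathbb F_2^d$. Its *letter* is $a$ and its *mask* is $r$, and we write $y=(p(z),q(z))$. For $z'=(a',y',r')$, write $z\rhd z'$ if $a=a'$ and $r+r'=\Psi_a(y,y')$.

**Definition 4.2** (Shared Run). A *shared run* on $a_1\cdots a_n$, $n\ge1$, assigns a view $z_j^i$ to each *round* $j\in\{1,\dots,n\}$ and each *track* $i\in\{0,1,2\}$, subject to the following conditions. Track numbers are taken modulo 3.

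- (S1) The letter of $z_j^i$ is $a_j$.
- (S2) $z_j^i\rhd z_j^{i+1}$.
- (S3) $q(z_j^i)=p(z_{j+1}^i)$ for $j<n$.
- (S4) $p(z_1^i)=e_{x_{\rm in}}$ and $q(z_n^i)=e_{x_{\rm fin}}$.

Each condition involves at most two views.

**Lemma 2.** *A string has a shared run if and only if it is in $R$. More precisely, given an accepting run $x_0,\dots,x_n$, choose*

1. *shares $s_j^i\in\mathbb F_2^Q$ with $s_j^0+s_j^1+s_j^2=e_{x_j}$ for $0\le j\le n$, all three equal to $e_{x_j}$ when $j\in\{0,n\}$, and*
2. *in each round, an arbitrary mask on one track.*

*These choices extend to a shared run with $p(z_j^i)=s_{j-1}^i$ and $q(z_j^i)=s_j^i$.*

*Proof.* Given a shared run, add the three mask equations of round $j$. The masks cancel, so (1) gives $\Phi_{a_j}(y_j^0+y_j^1+y_j^2)=0$. The sum therefore encodes a transition on $a_j$. By (S3) these transitions form a path. By (S4), and because $3e_x=e_x$, the path is accepting.

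Conversely, the given choices satisfy (S3) and (S4), and we assign letters according to (S1). In each round, two of the three mask equations determine the two remaining masks. The third then holds by (1). □

**Definition 4.3** (Glimpse). Given a shared run, a round $j<n$ and a track $o$, the *glimpse at $j$ omitting $o$* is

$$(o;\ z_j^{o+1},\ z_j^{o+2},\ z_{j+1}^{o+1},\ z_{j+1}^{o+2}).$$

Its *type* is the string $a_ja_{j+1}$. A *glimpse* is any tuple that arises in this way from some shared run.

There are finitely many glimpses, and each determines its type.

### 4.2 The Grammar

Fix a cyclic order on the set of views, with successor $z^+$ and predecessor $z^-$. For each track $i$, introduce new symbols

$$Z_i=\{[z]_i: z\text{ a view}\},\qquad \Gamma_i=Z_i\cup\{\circ_i,\bullet_i\},$$

and let $\Omega=\Sigma\cup\Gamma_0\cup\Gamma_1\cup\Gamma_2$. The *sweep* from $z$ lists every view once:

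$$\sigma_i(z)=[z]_i\circ_i[z^+]_i\circ_i\cdots\circ_i[z^-]_i.$$

A *cell* on track $i$ with *value* $z$ and *height* $h\ge0$ is the string $\sigma_i(z)\,(\bullet_i\,\sigma_i(z))^h$. It begins with $[z]_i$ and ends with $[z^-]_i$, so its value can be read from either end. It contains every symbol of $\Gamma_i$ at least $h$ times.

**Definition 4.4** (Encoding). An *encoding* of a shared run is a string

$$a_1C_1^0C_1^1C_1^2\ a_2C_2^0C_2^1C_2^2\ \cdots\ a_nC_n^0C_n^1C_n^2,$$

where $C_j^i$ is a cell on track $i$ with value $z_j^i$ and any height. Let $W\subseteq\Omega^*$ be the set of all encodings of shared runs.

By Lemma 2, $\tau_\Sigma(W)=R$.

**Lemma 3.** *$W$ is MTSL-2.*

*Proof.* Impose the constraints of Table 1, for all tracks and all views $z,z'$. A set in a factor stands for any of its members, and "permit" means that all other 2-factors on that tier are banned.

| | Tier | Constraint |
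|---|---|---|
| 1 | $\Omega$ | Permit $\rtimes\Sigma$, $\Sigma\Gamma_0$, $\Gamma_0\Gamma_0$, $\Gamma_0\Gamma_1$, $\Gamma_1\Gamma_1$, $\Gamma_1\Gamma_2$, $\Gamma_2\Gamma_2$, $\Gamma_2\Sigma$, $\Gamma_2\ltimes$. |
| 2 | $\Sigma\cup\Gamma_i$ | Permit $\rtimes\Sigma$, $\Sigma Z_i$, $Z_i\{\circ_i,\bullet_i\}$, $\{\circ_i,\bullet_i\}Z_i$, $Z_i\Sigma$, $Z_i\ltimes$. |
| 3 | $\Sigma\cup\{[z]_i,\bullet_i\}$ | Permit $\rtimes\Sigma$, $\Sigma[z]_i$, $[z]_i\bullet_i$, $\bullet_i[z]_i$, $[z]_i\Sigma$, $[z]_i\ltimes$. |
| 4 | $\Sigma\cup Z_i$ | Ban $[z]_i[z']_i$ unless $z'=z^+$. |
| 5 | $\Sigma\cup Z_i$ | For $a\in\Sigma$, ban $a[z]_i$ unless $z$ has letter $a$. |
| 6 | $\Sigma\cup\Gamma_i\cup\Gamma_{i+1}$, $i\in\{0,1\}$ | Ban $[z^-]_i[z']_{i+1}$ unless $z\rhd z'$. |
| 7 | $\Sigma\cup\Gamma_0\cup\Gamma_2$ | Ban $[z^-]_0[z']_2$ unless $z'\rhd z$. |
| 8 | $\Gamma_i$ | Ban $[z^-]_i[z']_i$ unless $q(z)=p(z')$. |
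| 9 | $\Gamma_i$ | Ban $\rtimes[z]_i$ unless $p(z)=e_{x_{\rm in}}$. Ban $[z^-]_i\ltimes$ unless $q(z)=e_{x_{\rm fin}}$. |

Table 1: An MTSL-2 grammar for $W$.

Row 1 forces the shape $(\Sigma\Gamma_0^+\Gamma_1^+\Gamma_2^+)^+$. Consider a maximal stretch of $\Gamma_i$-symbols. By row 2, it alternates between $Z_i$-symbols and separators, beginning and ending in $Z_i$. By row 3, the occurrences of $\bullet_i$ cut it into pieces that each contain every $[z]_i$ exactly once. By row 4, its $Z_i$-symbols follow the cyclic order, so all the pieces are the same sweep. The stretch is therefore a cell. Conversely, any string of this shape whose stretches are cells satisfies rows 1–4.

On such strings, row 5 expresses (S1). The factors in rows 6 and 7 arise exactly where two cells of one round meet on the tier, so these rows express (S2). On the tier $\Gamma_i$, two $Z_i$-symbols are adjacent exactly where cells of consecutive rounds meet, so row 8 expresses (S3). Row 9 expresses (S4). □

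### 4.3 Indistinguishability

A tier either erases a tall cell completely or keeps so much of it that no window can reach across. A window thus touches at most two cells, and two tracks reveal nothing about the underlying run.

**Lemma 4.** *Suppose $u^+\cup v^+\subseteq R$ and $u\equiv_k v\equiv_k uu$. Then there are $k$-recurrent strings $U,V\in W$ such that*

$$\tau_\Sigma(U)\in u^+,\qquad \tau_\Sigma(V)\in v^+,\qquad U\equiv_k V.$$

*Proof.* Since $\equiv_k$ is a congruence, all positive powers of $u$ and $v$ are equivalent to $u$. In particular, they have the same factors of length two. Let $\gamma_1,\dots,\gamma_g$ be all the glimpses whose type is a factor of $u$. Strings of $R$ have length at least 3, so $g\ge1$ by Lemma 2.

*Construction.* Let $w$ be $u$ or $v$. Take an accepting run $x_0,\dots,x_n$ on $w^{3gk}$. Divide this string into $k$ *segments*, each consisting of $g$ copies of $www$. In the $t$-th copy of $www$ in each segment, choose an occurrence of the type of $\gamma_t$ inside the middle $w$, say at positions $j,j+1$.

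We plant $\gamma_t$ at this place. Let $o$ be the track it omits. The glimpse prescribes $s_{j-1}^i,s_j^i,s_{j+1}^i$ for $i\ne o$, and its two prescriptions for $s_j^i$ agree by (S3). Choose the shares on track $o$ so that the three sums are $e_{x_{j-1}},e_{x_j},e_{x_{j+1}}$. In rounds $j$ and $j+1$, take the masks on track $o+1$ from $\gamma_t$. By (S2), the masks on track $o+2$ will then agree with $\gamma_t$ too.

A whole copy of $w$ lies on each side of the middle copy. Different plantings therefore involve disjoint indices, and none involves $0$, $1$, $n-1$ or $n$. At each index whose shares are still unchosen, set all three to $e_{x_j}$. In each round with no chosen mask, give track 0 the mask 0. Apply Lemma 2 and encode the result with cells of height $k$. This gives $U$ when $w=u$ and $V$ when $w=v$.

The strings $U$ and $V$ have identical first rounds and identical last rounds, because all accepting runs share their first and last transitions. Every glimpse of either shared run is among $\gamma_1,\dots,\gamma_g$, and every segment of either contains all of them. It remains to compare factors of length at most $k$ on each tier $T\subseteq\Omega$.

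*Case 1: $T\subseteq\Sigma$.* The projections of $U$, of $V$ and of their segments are projections of positive powers of $u$ or $v$. They all have the same factors of length at most $k$, including those with edge markers.

*Case 2: $T$ meets some $\Gamma_i$.* Each cell contributes either nothing or at least $k$ symbols to the projection, and each round contributes at least $k$. Factors with an edge marker are therefore determined by the first or last round, so they agree in $U$ and $V$.

Consider an occurrence of a nonempty inner factor $f$, with $|f|\le k$, in $\tau_T(U)$ or $\tau_T(V)$. It cannot use symbols from three cells, since it would then properly contain the projection of the middle one. Likewise it cannot use symbols from three rounds. So it lies within two consecutive rounds and uses no symbol from some track $o$. Let $\gamma$ be the glimpse of these rounds omitting $o$.

The two cells on track $o$ cut these rounds into three stretches, possibly empty, and $\gamma$ determines each stretch as a string. If $T$ misses $\Gamma_o$, then $\gamma$ determines the whole projection of the two rounds. If $T$ meets $\Gamma_o$, both omitted cells have nonempty projections, so the occurrence lies within a single stretch. Either way, $f$ occurs on $T$ wherever $\gamma$ occurs. Hence it occurs in every segment of both $U$ and $V$.

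The two cases give $U\equiv_kV$, and the segments witness $k$-recurrence. □

## 5 Example

A scaled-down instance shows how pairwise checks can enforce a condition on something they cannot see. Let the secret be two bits $y=(p,q)$, subject to $\Phi(p,q)=pq=0$. Then

$$\Psi\big((p,q),(p',q')\big)=pq'+p'q+p'q'.$$

Suppose a window shows tracks 1 and 2, with $y^1=(1,0)$, $y^2=(1,1)$ and masks $r^1=r^2=0$. These views are compatible, since $\Psi(y^1,y^2)=0$. Table 2 tries to complete them for each possible secret. The last check requires $r^0+\Psi(y^0,y^1)=r^1=0$.

| Secret | $y^0$ | $r^0=r^2+\Psi(y^2,y^0)$ | $r^0+\Psi(y^0,y^1)$ | Consistent? |
|---|---|---|---|---|
| (0,0) | (0,1) | 1 | 0 | ✓ |
| (0,1) | (0,0) | 0 | 0 | ✓ |
| (1,0) | (1,1) | 1 | 0 | ✓ |
| (1,1) | (1,0) | 1 | 1 | ✗ |

Table 2: Completions of two visible tracks.

The illegal secret is rejected, while all three legal secrets fit what the window shows. Adding a symbol of track 0 to the tier does not help. To reach that track's cell while still touching track 2, the window would have to cross the whole cell on track 1.

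## 6 Undecidability

### 6.1 A Separation Problem

Fix a deterministic universal Turing machine whose configurations are written in the usual way as nonempty strings over an alphabet $D$. For $c,c'\in D^*$, write $c\to c'$ if $c'$ is the next configuration after $c$, or if $c=\varepsilon$. A nonempty string has at most one successor, and that successor is nonempty. Let $H$ be the set of $c\in D^+$ whose sequence of successors is finite. This is the halting problem, so $H$ is complete for the recursively enumerable sets.

Let $A=D\cup\{\#\}$, let $B=\bar A$ be a disjoint copy, and put

$$\Sigma=A\cup B\cup\{\diamond\}.$$

The bar exchanges $A$ and $B$ symbol by symbol. There is a regular language $X\subseteq(D\cup\bar D)^*$ such that $c\to c'$ holds exactly when some $x\in X$ has $\tau_D(x)=c$ and $\tau_{\bar D}(x)=\overline{c'}$. For machine steps, $X$ writes each unchanged symbol $d$ as $d\bar d$ and treats the bounded region around the head by a finite list of cases. For steps from $\varepsilon$, it includes $\bar D^*$.

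Define two sets of *payloads*:

$$X_0=\#\,\bar\#\,X\,\#\,\bar\#,\qquad X_1=\{\bar x:x\in X_0\}.$$

Every payload $x$ has $\tau_A(x)=\#c\#$ and $\tau_B(x)=\overline{\#c'\#}$ for some $c,c'\in D^*$. Call these its *$A$-content* $c$ and its *$B$-content* $c'$. In $X_0$ we have $c\to c'$, and in $X_1$ we have $c'\to c$.

Choose $\alpha\in A^+$ that contains every symbol of $A$ and begins and ends in $D$. Put $\beta=\bar\alpha$ and $\zeta=\alpha\beta\diamond\alpha\beta$.

**Definition 6.1** (Blocks). A *marked block* with payload $x$ is a string in

$$\zeta^+\diamond\beta^+\,x\,\alpha^+\diamond\zeta^+.$$

A *plain block* with payload $x$ is a string in $\zeta^+\beta^+x\,\alpha^+\zeta^+$. For $i\in\{0,1\}$, let $K_i$ be the set of nonempty concatenations of marked blocks with payloads in $X_i$ and plain blocks with payloads in $X_0\cup X_1$.

Both languages are regular. Put $T_A=A\cup\{\diamond\}$ and $T_B=B\cup\{\diamond\}$. On $T_A$, a $\diamond$ is followed by $\#$ only if it is the left one displayed in a marked block. On $T_B$, a $\diamond$ is preceded by $\bar\#$ only if it is the right one. Hence, for any concatenation $w$ of blocks and any $c\in D^*$:

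- (V1) $\langle\diamond\#c\#,\,T_A\rangle$ is a tier factor of $w$ exactly when some marked block has $A$-content $c$.
- (V2) $\langle\overline{\#c\#}\diamond,\,T_B\rangle$ is a tier factor of $w$ exactly when some marked block has $B$-content $c$.

Let $E_c\subseteq\Sigma^*$ be the set of strings having the tier factor in (V1).

**Lemma 5.** *If $c\in H$, there is a $k\ge|c|+3$ such that no $u\in K_0\cap E_c$ is $\equiv_k$-equivalent to any $v\in K_1$.*

*Proof.* Let $c=c_0\to\cdots\to c_h$, where $c_h$ has no successor, and take $k=3+\max_t|c_t|$. Suppose $u\equiv_kv$ with $u\in K_0\cap E_c$ and $v\in K_1$. I claim that for each $t\le h$:

- if $t$ is even, $u$ has a marked block with $A$-content $c_t$;
- if $t$ is odd, $v$ has a marked block with $B$-content $c_t$.

For $t=0$ this is (V1). Suppose it holds for some $t<h$. If $t$ is even, the block's payload is in $X_0$, so its $B$-content is $c_{t+1}$ by determinism. By (V2) and equality of profiles, $v$ also has a marked block with that $B$-content. If $t$ is odd, the payload is in $X_1$, so its $A$-content is $c_{t+1}$, and (V1) carries this to $u$.

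The block obtained for $t=h$ exhibits a successor of $c_h$, a contradiction. □

**Lemma 6.** *If $c\in D^+\setminus H$, then for every $k$ there are strings $u,v$ with*

$$u^+\subseteq K_0\cap E_c,\qquad v^+\subseteq K_1\setminus K_0,\qquad u\equiv_kv\equiv_kuu.$$

*Proof.* The computation $c=c_0\to c_1\to\cdots$ is infinite, so there are $s<N$ with $c_s\equiv_kc_N$. Choose payloads $x_1,\dots,x_{N+2}\in X_0$ for the steps

$$\varepsilon\to\varepsilon,\quad \varepsilon\to c_0,\quad c_0\to c_1,\quad\dots,\quad c_{N-1}\to c_N.$$

The sources are $\varepsilon,c_0,\dots,c_{N-1}$. The targets are these strings together with $c_N$. Thus the sources and the targets represent the same $\equiv_k$-classes. Define

$$\mu(x)=\zeta^k\diamond\beta^kx\,\alpha^k\diamond\zeta^k,\qquad \pi(x)=\zeta^k\beta^kx\,\alpha^k\zeta^k,$$

$$u=\prod_{t=1}^{N+2}\pi(x_t)\,\pi(\bar x_t)\,\mu(x_t),\qquad v=\prod_{t=1}^{N+2}\pi(x_t)\,\pi(\bar x_t)\,\mu(\bar x_t).$$

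Then $v^+\subseteq K_1$, and $u^+\subseteq K_0\cap E_c$ because $c_0$ is a source. In a string of $K_0$, the maximal run of $B$-symbols following any $\diamond$ is a possibly empty power of $\beta$, so it does not end in $\bar\#$. But $v$ contains $\diamond\beta^k\bar\#\#$. Hence no power of $v$ is in $K_0$.

The empty tier distinguishes nothing, so fix a nonempty $T\subseteq\Sigma$ and consider factors of length at most $k$. We have $|\tau_T(\zeta^k)|\ge k$. In any concatenation of two or more of the blocks above, the factors on $T$ are therefore exactly the inner factors of the individual blocks, together with the factors of

$$\rtimes\tau_T(\zeta^k),\qquad\tau_T(\zeta^{2k}),\qquad\tau_T(\zeta^k)\ltimes.$$

This gives $u\equiv_kuu$. The plain blocks of $u$ and $v$ coincide. To prove $u\equiv_kv$, it remains to show that each inner factor of a marked block of one string occurs in the other string.

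*Case 1: $T\cap B=\varnothing$.* If $x$ has $A$-content $c'$, then

$$\tau_T(\mu(x))=\tau_T(\zeta^k\diamond\#c'\#\,\alpha^k\diamond\zeta^k).$$

By congruence, its factors of length at most $k$ depend only on the $\equiv_k$-class of $c'$. The $A$-contents of the marked blocks are the sources in $u$ and the targets in $v$, and these represent the same classes.

*Case 2: $T\cap A=\varnothing$.* The same argument applies to $B$-contents, which are the targets in $u$ and the sources in $v$.

*Case 3: $T$ meets both $A$ and $B$.* Now $\tau_T(\alpha^k)$ and $\tau_T(\beta^k)$ both have length at least $k$. A factor of $\tau_T(\mu(x))$ of length at most $k$ therefore lies in the projection of one of

$$\zeta^k\diamond\beta^k,\qquad\beta^kx\,\alpha^k,\qquad\alpha^k\diamond\zeta^k.$$

The first and third occur in every marked block of $u$ and $v$. The second occurs in $\pi(x)$, which is a block of both strings. □

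### 6.2 From Separation to Membership

Every string of $R=K_0\cup K_1$ begins and ends with $\zeta$, so $R$ has the form required in Section 4. Let $\Omega$ and $W$ be the resulting alphabet and MTSL-2 language. Neither depends on $c$. For $c\in D^+$, put

$$L_c=\{U\in W:\ \tau_\Sigma(U)\in K_0\cap E_c\}.$$

An automaton for $L_c$ can be computed from $c$.

**Theorem 1.** *If $c\in H$, then $L_c$ is MTLT. If $c\notin H$, then $L_c$ is not MTD₁. Consequently, for every class $\mathcal C$ with $\mathrm{MTLT}\subseteq\mathcal C\subseteq\mathrm{MTD}_1$, it is undecidable whether a finite automaton over the fixed alphabet $\Omega$ recognizes a language in $\mathcal C$. For MTLT, the problem is complete for the recursively enumerable sets.*

*Proof.* Suppose $c\in H$, and take $k$ from Lemma 5. Let $U\in L_c$ and $V\equiv_kU$. By Lemma 3, $V\in W$, so $v=\tau_\Sigma(V)$ lies in $K_0\cup K_1$. Since $v\equiv_k\tau_\Sigma(U)$, Lemma 5 excludes $v\in K_1$, so $v\in K_0$. Since $k\ge|c|+3$, also $v\in E_c$. Thus $V\in L_c$, and $L_c$ is a union of $\equiv_k$-classes.

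Suppose $c\notin H$. For any $k$, apply Lemma 4 to the strings of Lemma 6. This gives $k$-recurrent strings $U\equiv_kV$ with $U\in L_c$ and $V\notin L_c$. By Lemma 1, $L_c$ is not MTD₁.

Finally, for each $k$ one can construct the finite automaton whose states are the $\equiv_k$-classes, and test whether a given regular language is a union of them. Trying each $k$ in turn shows that the MTLT problem is recursively enumerable. □

**Corollary 1.** *There is no computable function $b$ such that every MTLT language over $\Omega$ with an $n$-state automaton is a union of $\equiv_{b(n)}$-classes.*

*Proof.* Otherwise, testing the single width $b(n)$ would decide MTLT. □

### 6.3 Algebraic Consequences

A *pseudovariety* is a class of finite semigroups closed under finite products, subsemigroups and homomorphic images. Write $S^1$ for $S$ with an identity adjoined if it has none. For a pseudovariety $\mathbf V$, the pseudovariety $\mathbf{MV}$ is generated by all $S^1$ with $S\in\mathbf V$.

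Let $\mathbf{LSl}$ consist of the finite semigroups $S$ in which $eSe$ is commutative and idempotent for every idempotent $e$. A language of nonempty strings is locally testable exactly when it is recognized by a member of $\mathbf{LSl}$ (Brzozowski and Simon, 1973; McNaughton, 1974). Let $\mathbf B_1$ be the pseudovariety corresponding in the same way to dot-depth one. Membership in $\mathbf{LSl}$ is decidable directly from the definition.

**Theorem 2.** *If $\mathbf{LSl}\subseteq\mathbf V\subseteq\mathbf B_1$, then membership in $\mathbf{MV}$ is undecidable. In particular, $\mathbf M$ does not preserve decidability.*

*Proof.* The syntactic monoid $M_c$ of $L_c$ is computable from $c$. We show that $M_c\in\mathbf{MV}$ exactly when $c\in H$.

Suppose $c\in H$. By Theorem 1, $M_c$ is a quotient of $\Omega^*/{\equiv_k}$ for some $k$. For nonempty $T$, let $S_T$ be the quotient of $T^+$ that identifies strings having the same factors of length at most $k$, edge markers included. Its classes are locally testable, so $S_T\in\mathbf{LSl}$. It has no identity, because a single symbol is not identified with any longer string. The tier projections therefore embed $\Omega^*/{\equiv_k}$ in $\prod_{T\ne\varnothing}S_T^1$. Hence $M_c\in\mathbf{MLSl}\subseteq\mathbf{MV}$.

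Conversely, suppose $M_c\in\mathbf{MV}$. Then $M_c$ is a homomorphic image of a subsemigroup of $S_1^1\times\cdots\times S_m^1$, with each $S_i\in\mathbf B_1$. Lifting the images of the letters gives homomorphisms $h_i:\Omega^+\to S_i^1$ whose values jointly determine membership of nonempty strings in $L_c$.

Let $T_i=\{a:h_i(a)\in S_i\}$. All other letters map to the adjoined identity, so $h_i(w)$ depends only on $\tau_{T_i}(w)$. The restriction of $h_i$ to $T_i^+$ maps into $S_i$, so its fibers have dot-depth one. Emptiness of a projection is expressed by the factor $\rtimes\ltimes$. It follows that $L_c$ is MTD₁, and Theorem 1 gives $c\in H$. □

Subregular classes are commonly characterized by *$\omega$-identities*. These are equations between terms built from variables by multiplication and the operation $x\mapsto x^\omega$, which takes an element to its idempotent power.

**Corollary 2.** *No set of $\omega$-identities defines $\mathbf{MLSl}$.*

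*Proof.* It is decidable whether an $\omega$-identity holds in $\mathbf{LSl}$; this is part of the tameness theorem of Costa and Teixeira (2004). An $\omega$-identity holds in $\mathbf{MLSl}$ exactly when erasing any set of its variables leaves either two empty terms or an identity of $\mathbf{LSl}$. Indeed, an assignment into $S^1$ sends some variables to 1 and the rest into $S$, and the two-element semilattice distinguishes an empty term from a nonempty one.

The $\omega$-identities of $\mathbf{MLSl}$ thus form a decidable set. If they defined $\mathbf{MLSl}$, we could enumerate the complement of $H$ by searching for one that fails in $M_c$. This would make $H$ decidable. □

## 7 Decidability for Conjunctive Grammars

An MTSL grammar rejects a string on the evidence of a single tier factor. This reduces the question of width to a known boundedness problem. A *distance automaton* is a nondeterministic finite automaton whose transitions cost 0 or 1. The cost of an accepted string is that of its cheapest accepting run. Hashiguchi (1982) proved that it is decidable whether this cost is bounded over all accepted strings.

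**Theorem 3.** *Given regular languages $L,L'\subseteq\Sigma^*$, it is decidable whether some MTSL language contains $L$ and is disjoint from $L'$. If so, the least possible width is computable. In particular, it is decidable whether a regular language is MTSL.*

*Proof.* We may assume $L\cap L'=\varnothing$. Call $\langle f,T\rangle$ *absent* if it is a tier factor of no string in $L$. A grammar that accepts all of $L$ can ban only absent pairs. So banning every absent pair with $|f|\le k$ gives the smallest MTSL-$k$ language $L^{(k)}$ containing $L$.

For $w\in L'$, let $\delta(w)$ be the least $|f|$ over all absent tier factors $\langle f,T\rangle$ of $w$. It is finite, because $\langle\rtimes w\ltimes,\Sigma\rangle$ is absent. We have $w\notin L^{(k)}$ exactly when $\delta(w)\le k$. A separator therefore exists exactly when $\delta$ is bounded on $L'$.

For each $T$, the strings $f$ with $\langle f,T\rangle$ absent form an effectively regular language, namely the complement of the set of factors of $\rtimes\tau_T(L)\ltimes$. Build a distance automaton that reads $\rtimes w\ltimes$, checks that $w\in L'$, and guesses a tier $T$ and an interval of the input. It checks that the symbols of $T\cup\{\rtimes,\ltimes\}$ in the interval spell an absent factor, and pays 1 for each of them. Its cost is $\delta(w)$, so Hashiguchi's theorem decides boundedness.

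If $\delta$ is bounded, test $L^{(k)}\cap L'=\varnothing$ for $k=2,3,\dots$ to find the least width. For membership, take $L'=\Sigma^*\setminus L$. □

## 8 Conclusion

The two ways of combining tier constraints fall on opposite sides of decidability. For conjunctive grammars, one can determine in advance whether a search through wider and wider factors will capture a given regular pattern. For propositional grammars, one cannot, and the width that a pattern needs has no computable bound in terms of its automaton. A complete classification procedure for propositional grammars must therefore restrict the problem, for instance by fixing the width. Learning at a fixed width is unaffected.

The obstacle comes from the power of MTSL-2. Constraints on adjacent pairs suffice to enforce a finite-state computation whose state cannot, in general, be recovered from tier factors of any bounded length.

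Several questions remain. The alphabet $\Omega$ is fixed but very large, and it would be useful to know how few symbols or tiers suffice for undecidability. The construction also relies on overlapping tiers, so grammars with nested or disjoint tiers may behave better. Finite unions of MTSL languages lie between the two classes studied here, and the arguments above do not settle their membership problem. Finally, extending Theorem 3 to the tree tiers of Swanson (2025) would give subregular syntax a corresponding decision procedure.
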